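\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\title{Exact convergence rates of high-order proximal point\\ and augmented Lagrangian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine worst-case convergence rates of the proximal point method with regularization $\frac{\epsilon}{r}\|\cdot\|^r$ in arbitrary norms, for convex functionals that are $(p,\mu)$-uniformly convex at the minimizer only.
For $r=p$, we compute the exact R-linear factor for every $\epsilon>0$.
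For all $p>2$, it is strictly smaller than the factor obtained by Lee and Park under global uniform convexity.
For small $\epsilon$, it equals $(1+(2\mu/(p\epsilon))^{1/(p-1)})^{-p}$ and is optimal in their class as well.
For $r>p$, we give a local error bound that one example attains at every iteration, and for $r<p$, we find the optimal asymptotic constant.
These results carry over to the high-order augmented Lagrangian method, where the sublinear primal rate improves from $O(n^{-r(r-1)/(p-r)})$ to the optimal $O(n^{-p(r-1)/(p-r)})$.
For definable functionals, we obtain still smaller asymptotic constants, again optimal, from a growth condition alone.
\end{abstract}

\noindent\textbf{Key words.} high-order proximal point method, high-order augmented Lagrangian method, uniform convexity, worst-case convergence rate

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 65K05, 90C46

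\section{Introduction}
This paper determines how slowly high-order proximal point and augmented Lagrangian methods can converge under uniform convexity.
The underlying problem is
\begin{equation}
\label{model}
\min_{v\in V}F(v)\quad\text{subject to}\quad Bv=g,
\end{equation}
with $F$ convex and $B\colon V\to W$ linear.
The multipliers of the augmented Lagrangian method for~\eqref{model} are proximal point iterates for the dual energy~\cite{Rockafellar}, and the same holds for the high-order methods~\cite{LP,OBLP}.
Hence the basic object is the iteration
\begin{equation}
\label{PPM}
u^{(n)}\in\argmin_{v\in V}\left\{F(v)+\frac{\epsilon}{r}\|v-u^{(n-1)}\|^r\right\},\quad n\geq1,
\end{equation}
where $r>1$, $\epsilon>0$, and $F$ is a convex functional with minimizer $u$.
We write $\zeta_n=F(u^{(n)})-F(u)$.

The local convergence of~\eqref{PPM} in inner-product norms was studied by Luque~\cite{Luque}, and global sublinear rates were given by Nesterov~\cite{Nesterov}.
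In~\cite{OBLP}, global rates and local superlinear orders under growth conditions were proved, also for some non-Euclidean norms.
Linear and superlinear rates in the Euclidean norm are known for uniformly quasiconvex~\cite{AIKL} and strongly quasar-convex~\cite{ABKLY} functions.

The closest earlier work is that of Lee and Park~\cite[Theorems~3.1--3.3]{LP}, who treat differentiable $(p,\mu)$-uniformly convex functionals in general smooth, strictly convex norms.
For $r=p$, they prove
\begin{equation}
\label{LP_linear}
\zeta_n\leq\frac{\zeta_{n-1}}{1+\gamma},\qquad
\gamma=\frac{p\kappa+\kappa^p}{p-1},\qquad
\kappa=\left(\frac{\mu}{\epsilon}\right)^{\frac1{p-1}}.
\end{equation}
They also prove convergence of order $\frac{r-1}{p-1}$ for $r>p$, and $\zeta_n=O(n^{-\beta})$ with $\beta=\frac{p(r-1)}{p-r}$ for $r<p$.
The function $|t|^p$ shows that these orders cannot be raised.
To our knowledge, the optimal linear factor and the optimal constants have not been determined for $p>2$.

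We assume uniform convexity only for pairs of points that contain $u$, and we allow nonsmooth functionals and arbitrary norms.
Our main result, Theorem~\ref{Thm:linear}, states that for $r=p$,
\[
\zeta_n+\frac{\mu}{p}\|u^{(n)}-u\|^p\leq2\rho^{-pn}\zeta_0,
\]
where $\rho$ solves an explicit scalar equation.
We show that $\rho^p>1+\gamma$ for all $p>2$ and $\epsilon>0$, and that the factor $\rho^{-p}$ is attained for every $\epsilon$.
For instance, if $p=3$ and $\mu/\epsilon=6$, then~\eqref{LP_linear} gives a factor of about $1/12.02$, whereas the exact factor is $1/27$.
We obtain matching upper and lower bounds for $r>p$ and $r<p$ as well.
When $r>p$, or when $r=p$ and $\epsilon$ lies below an explicit threshold, the extremal functional is globally uniformly convex and depends on one variable.
In these cases, our bounds are therefore optimal under the hypotheses of~\cite{LP} too.

The improvement comes from treating consecutive steps together.
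For small $\epsilon$, a step nearly attains~\eqref{LP_linear} only if its starting point has energy error close to $\frac{\mu}{p}\|v-u\|^p$, while at its end point the corresponding constant is $p-1$ times as large.
Such a step cannot be repeated.
To exploit this, we show that the inequalities satisfied by one step define a convex cone in the energies and the $p$th powers of the distances.
Separation then yields a Lyapunov function, as in the von Neumann--Gale growth model~\cite{Gale}.
Our lower bounds interpolate prescribed iterates, in the spirit of performance estimation~\cite{THG}.
The use of a scalar proximal sequence as a majorant appears in~\cite{BNPS}.

Section~\ref{Sec:Pre} fixes the hypotheses and notation.
Section~\ref{Sec:PPM} proves the upper bounds, and section~\ref{Sec:Sharp} constructs the extremal examples.
Section~\ref{Sec:ALM} treats the augmented Lagrangian method.
Section~\ref{Sec:App} explains the linear convergence for the $s$-Laplacian that was observed numerically in~\cite{LP}.
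Section~\ref{Sec:Def} concerns definable functionals, and section~\ref{Sec:Con} records what remains open.

\section{Preliminaries}
\label{Sec:Pre}
Let $V$ be a real normed space, with duality pairing $(\cdot,\cdot)$ and dual norm $\|\cdot\|_*$.
Let $F\colon V\to\mathbb{R}\cup\{\infty\}$ be proper and convex, with minimizer $u$.
We fix $p\geq2$ and $\mu>0$, and write $p^*=p/(p-1)$, $t_+=\max\{t,0\}$, and $\psi(t)=t^p/p$.
The Bregman distance is defined through the one-sided directional derivative:
\[
D_F(v,w)=F(v)-F(w)-F'(w;v-w),\quad v,w\in\dom F.
\]
We call $F$ \emph{$(p,\mu)$-uniformly convex} if $D_F(v,w)\geq\mu\psi(\|v-w\|)$ for all $v,w\in\dom F$.
For differentiable $F$, this is the hypothesis of~\cite{LP}.
It implies that $F$ is \emph{$(p,\mu)$-uniformly convex at $u$}, by which we mean
\begin{equation}
\label{pointed}
F(v)-F(u)\geq\mu\psi(\|v-u\|)\quad\text{and}\quad D_F(u,v)\geq\mu\psi(\|v-u\|),\quad v\in\dom F.
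\end{equation}
For $p=2$, these two conditions are quadratic growth and quasi-strong convexity~\cite{NNG}.
The second one has the following integrated form.

\begin{proposition}
\label{Prop:ray}
The second condition in~\eqref{pointed} holds if and only if
\begin{equation}
\label{ray}
F(v)-F(u)\geq\frac{F(u+\theta(v-u))-F(u)}{\theta}+\frac{1-\theta^{p-1}}{p-1}\,\mu\psi(\|v-u\|)
\end{equation}
for all $v\in\dom F$ and $\theta\in(0,1]$.
\end{proposition}
\begin{proof}
The function $y(\theta)=F(u+\theta(v-u))-F(u)$ is convex and finite on $[0,1]$.
Thus it is locally Lipschitz on $(0,1)$, and $y(1)\geq y(1-)$.
The second condition in~\eqref{pointed} at the point $u+\theta(v-u)$ reads $\theta y'(\theta-)-y(\theta)\geq\theta^p\mu\psi(\|v-u\|)$.
Dividing by $\theta^2$ and integrating gives~\eqref{ray}.
For the converse, move the first term on the right of~\eqref{ray} to the left, divide by $1-\theta$, and let $\theta\to1$.
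\end{proof}

For $z>0$ and $t\geq0$, we define
\begin{equation}
\label{w}
w_z(t)=\max_{0<\theta\leq1}\left\{-\frac{\psi(z)}{\theta}+\frac{1-\theta^{p-1}}{p-1}\psi(t)\right\}
=\begin{cases}-\psi(z),&t\leq z,\\[2pt]\dfrac{\psi(t)-z^{p-1}t}{p-1},&t\geq z,\end{cases}
\end{equation}
where the maximum is attained at $\theta=\min\{1,z/t\}$.
By the first expression, $w_z(t)$ is nonincreasing in $z$ and is a convex function of $(z^p,t^p)$.
By the second, $w_z$ is convex and continuously differentiable, with
\begin{equation}
\label{w_prime}
w_z'(t)=\frac{(t^{p-1}-z^{p-1})_+}{p-1},\qquad tw_z'(t)-w_z(t)=\psi(\max\{t,z\}).
\end{equation}

\begin{lemma}
\label{Lem:scalar}
Let $G>0$, $0<c\leq z$, and $y(t)=Gt+w_z(t)$.
If $y(c)>0$, then
\[
G\geq(p^*y(c))^{1/p^*}\quad\text{and}\quad(p^*y(c+d))^{1/p}\geq(p^*y(c))^{1/p}+\frac{d}{p-1},\quad d\geq0.
\]
In particular, $y(c+d)\geq(1+\frac{\kappa}{p-1})^py(c)$ if $d=\kappa G^{1/(p-1)}$.
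\end{lemma}
\begin{proof}
By~\eqref{w_prime} and Young's inequality, $y(t)\leq ty'(t)-\psi(t)\leq y'(t)^{p^*}/p^*$.
At $t=c$, this is the first claim.
For $t\geq c$, it says that the derivative of $(p^*y)^{1/p}$ is at least $1/(p-1)$.
\end{proof}

\section{High-order proximal point method}
\label{Sec:PPM}
In this section, $F$ is $(p,\mu)$-uniformly convex at $u$, and $\{u^{(n)}\}$ is any sequence satisfying~\eqref{PPM} with $u^{(0)}\in\dom F$.
We set
\[
e_n=\|u^{(n)}-u\|,\qquad d_n=\|u^{(n)}-u^{(n-1)}\|,\qquad G_n=\epsilon d_n^{r-1}.
\]
Since the regularization term is continuous, the subdifferential sum rule provides $\xi_n\in\partial F(u^{(n)})$ with
\begin{equation}
\label{optimality}
\|\xi_n\|_*=G_n,\qquad(\xi_n,u^{(n-1)}-u^{(n)})=G_nd_n.
\end{equation}
We also set $S_n=(\xi_n,u^{(n)}-u)$.
This quantity will be the primal error in section~\ref{Sec:ALM}.

Dividing $F$ and $\epsilon$ by $\mu$ does not change the iterates, so we take $\mu=1$ in the proofs of sections~\ref{Sec:PPM}, \ref{Sec:Sharp}, and~\ref{Sec:Def}.
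If $u^{(n)}=u$, then all later iterates equal $u$ and there is nothing to prove for them.
We therefore consider only indices with $u^{(n)}\neq u$.

\begin{lemma}
\label{Lem:step}
Let $\mu=1$ and $n\geq1$.
Define $c=S_n/G_n$, $L=c+d_n$, and $z>0$ by $\psi(z)=S_n-\zeta_n$.
Then
\begin{gather}
\label{step1}
0<c\leq e_n\leq z,\qquad2\psi(e_n)\leq\zeta_n+\psi(e_n)\leq S_n,\qquad L\leq e_{n-1},\\
\label{step2}
\zeta_n=G_nc+w_z(c),\qquad\zeta_{n-1}\geq G_nL+w_z(L).
\end{gather}
Consequently,
\begin{equation}
\label{step3}
\zeta_{n-1}-\zeta_n\geq G_nd_n=\epsilon^{-\frac1{r-1}}G_n^{r^*},\qquad G_n\geq(p^*\zeta_n)^{1/p^*},
\end{equation}
and $\zeta_n\to0$.
\end{lemma}
\begin{proof}
Since $\xi_n$ is a subgradient, $S_n-\zeta_n\geq D_F(u,u^{(n)})\geq\psi(e_n)>0$.
Moreover, $\zeta_n\geq\psi(e_n)$, $S_n\leq G_ne_n$, and $G_nL=(\xi_n,u^{(n-1)}-u)\leq G_ne_{n-1}$ by~\eqref{optimality}.
This proves~\eqref{step1} and the identity in~\eqref{step2}.
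The subgradient inequality at $u^{(n)}$ gives
\[
F(u+\theta(u^{(n-1)}-u))-F(u)\geq\theta G_nL-\psi(z).
\]
We insert this into~\eqref{ray} with $v=u^{(n-1)}$, use $e_{n-1}\geq L$, and maximize over $\theta$ to obtain the inequality in~\eqref{step2}.
Finally,~\eqref{step3} follows from~\eqref{step2}, the monotonicity of $w_z$, and Lemma~\ref{Lem:scalar}.
\end{proof}

We begin with the linear regime $r=p$.
For $\rho>1$ and $\rho^{1-p}<c\leq1$, let
\begin{equation}
\label{Theta}
\Gamma(\rho,c)=\max\left\{\frac{2}{pc},\ \frac{\rho^{p-1}-1}{(p-1)(\rho^{p-1}c-1)}\right\},\qquad
\Theta(\rho)=\min_{\rho^{1-p}<c\leq1}\frac{\Gamma(\rho,c)}{(\rho-c)^{p-1}}.
\end{equation}
The second entry of the maximum arises from the identity
\begin{equation}
\label{identity}
\rho^p\Big(Gc-\frac1p\Big)-G\rho-w_1(\rho)=\rho\left[G(\rho^{p-1}c-1)-\frac{\rho^{p-1}-1}{p-1}\right].
\end{equation}
The quotient minimized in~\eqref{Theta} is continuous and tends to $\infty$ as $c\downarrow\rho^{1-p}$, locally uniformly in $\rho$.
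Hence the minimum exists and $\Theta$ is continuous.
As $\rho$ increases, the quotient strictly decreases and the range of $c$ grows, so $\Theta$ is strictly decreasing.
Since $\Gamma\geq2/p$ and $\rho-c<\rho-\rho^{1-p}$, we have $\Theta(1+)=\infty$.
Taking $c=1$ and using $2/p\geq1/(p-1)$, we get
\begin{equation}
\label{Theta_upper}
\Theta(\rho)\leq\frac2p(\rho-1)^{1-p}.
\end{equation}
Thus $\Theta$ maps $(1,\infty)$ bijectively onto $(0,\infty)$.

\begin{theorem}
\label{Thm:linear}
Suppose that $F$ is $(p,\mu)$-uniformly convex at $u$ and that $r=p$.
Let $\rho>1$ be the solution of $\Theta(\rho)=\epsilon/\mu$.
Then
\begin{equation}
\label{linear}
\zeta_n+\frac{\mu}{p}\|u^{(n)}-u\|^p\leq2\rho^{-pn}\zeta_0,\quad n\geq0.
\end{equation}
If $(p-1)^{p-1}\epsilon\leq2\mu/p$, then
\begin{equation}
\label{rho_explicit}
\rho=1+\left(\frac{2\mu}{p\epsilon}\right)^{\frac1{p-1}}.
\end{equation}
In addition, every step satisfies $\zeta_n\leq(1+\frac{\kappa}{p-1})^{-p}\zeta_{n-1}$, with $\kappa$ as in~\eqref{LP_linear}.
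\end{theorem}
\begin{proof}
The last assertion follows from~\eqref{step2} and Lemma~\ref{Lem:scalar}.
The function $c(\rho-c)^{p-1}$ increases for $0<c\leq\rho/p$.
Hence equality holds in~\eqref{Theta_upper} when $\rho\geq p$, which gives~\eqref{rho_explicit}.

To prove~\eqref{linear}, call $(S,z,L,d)\in(0,\infty)^4$ \emph{admissible} if
\[
2\psi(z)\leq S\leq\epsilon d^{p-1}z,\qquad S+\epsilon d^p\leq\epsilon d^{p-1}L,
\]
and associate with it the numbers
\[
X=S+\epsilon d^p+w_z(L)-\rho^p(S-\psi(z)),\qquad Y=\psi(L)-\rho^p\psi(z).
\]

\emph{Step 1. No admissible tuple has both $X<0$ and $Y<0$.}
Suppose that one does.
By homogeneity, we may take $z=1$.
With $G=\epsilon d^{p-1}$ and $c=S/G$, we have $c\leq1$, $G\geq Gc\geq2/p$, and $c+d\leq L<\rho$.
From $G\geq2/p$ and~\eqref{Theta_upper}, we get $d\geq\rho-1$.
Hence $c'=\rho-d$ lies in $(c,1]$.
The function
\[
x(t)=G(t+d)+w_1(t+d)-\rho^p\Big(Gt-\frac1p\Big)
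\]
satisfies $x(c)\leq X<0$.
Since $G\geq1/(p-1)$, we also have
\[
x'(t)\leq\frac{\rho^{p-1}-1}{p-1}-(\rho^p-1)G<0,\quad t\in[c,c'].
\]
Thus $x(c')<0$.
By~\eqref{identity}, this means that $\rho^{p-1}c'>1$ and that $G$ exceeds the second entry of $\Gamma(\rho,c')$.
It also exceeds the first, because $Gc'>Gc\geq2/p$.
Therefore $\epsilon=G(\rho-c')^{1-p}>\Theta(\rho)$, a contradiction.

\emph{Step 2. There is $\alpha\in[0,1]$ with $\alpha X+(1-\alpha)Y\geq0$ for every admissible tuple.}
We use $(S,z^p,L^p,d^p)$ as coordinates.
Then $d^{p-1}z$ and $d^{p-1}L$ are weighted geometric means and hence concave, so the admissible tuples form a convex set.
This set is nonempty, since $d$ and $L$ may be taken large.
In the same coordinates, $X$ is convex and $Y$ is linear.
It follows that
\[
\{(x,y)\in\mathbb{R}^2:x>X\text{ and }y>Y\text{ for some admissible tuple}\}
\]
is convex.
By Step~1 it does not contain the origin, so some nonzero linear functional is nonnegative on it.
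The coefficients of this functional are nonnegative, because the set is stable under increasing $x$ or $y$.
Normalizing them gives $\alpha$.

\emph{Step 3. The quantity $P_n=\alpha\zeta_n+(1-\alpha)\psi(e_n)$ satisfies}
\begin{equation}
\label{Lyapunov}
P_{n-1}\geq\rho^p\max\left\{P_n,\ \frac{\zeta_n+\psi(e_n)}{2}\right\}.
\end{equation}
Note that $\psi(e_n)\leq P_n\leq\zeta_n$.
Let $z$ and $L$ be as in Lemma~\ref{Lem:step}, and define $\hat z$ by $2\psi(\hat z)=S_n$.
By~\eqref{step1}, we have $e_n\leq\hat z$, and $(S_n,z',L,d_n)$ is admissible for every $z'\in[e_n,\hat z]$.
Step~2 and~\eqref{step2} then give
\begin{equation}
\label{separated}
P_{n-1}+\alpha\big(w_{z'}(L)-w_z(L)\big)\geq\rho^p\big[\alpha(S_n-\psi(z'))+(1-\alpha)\psi(z')\big].
\end{equation}
Suppose first that $z\leq\hat z$.
The choice $z'=z$ gives $P_{n-1}\geq\rho^pP_n$.
The choice $z'=\hat z$ gives $P_{n-1}\geq\rho^pS_n/2$, since $w_{\hat z}\leq w_z$.
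Together with~\eqref{step1}, these prove~\eqref{Lyapunov}.

Now suppose that $z>\hat z$.
It suffices to show that $P_{n-1}\geq\rho^p\zeta_n$, where $\zeta_n=2\psi(\hat z)-\psi(z)<\psi(\hat z)$.
If $L\geq\rho\hat z$, this follows from $P_{n-1}\geq\psi(e_{n-1})\geq\psi(L)$.
If $L<\rho\hat z$, the maximizer $\theta$ in~\eqref{w} for $w_{\hat z}(L)$ is at least $1/\rho$, so that
\[
w_{\hat z}(L)-w_z(L)\leq\frac{\psi(z)-\psi(\hat z)}{\theta}\leq\rho^p(\psi(z)-\psi(\hat z)).
\]
Then~\eqref{separated} with $z'=\hat z$ yields $P_{n-1}\geq\rho^p(2\psi(\hat z)-\psi(z))=\rho^p\zeta_n$.

Iterating~\eqref{Lyapunov} and using $P_0\leq\zeta_0$, we obtain~\eqref{linear}.
\end{proof}

For $p=2$, the last assertion of Theorem~\ref{Thm:linear} is the classical sharp factor $(1+\mu/\epsilon)^{-2}$, which coincides with~\eqref{LP_linear}.
For $p>2$, we compare $\rho$ with both linear rates in~\cite{LP}.
These are~\eqref{LP_linear} and the factor $(1+2\mu/(p\epsilon))^{-1/(p-1)}$ for the distance, stated in~\cite[Theorem~7.1(a)]{LP}.

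\begin{proposition}
\label{Prop:compare}
For all $p>2$ and $\epsilon>0$, we have
\begin{equation}
\label{compare}
\rho^p>\max\left\{1+\gamma,\ \Big(1+\frac{2\mu}{p\epsilon}\Big)^{p^*}\right\}.
\end{equation}
\end{proposition}
\begin{proof}
Write $k=(2/p)^{1/(p-1)}\kappa$, so that $k^{p-1}=2\mu/(p\epsilon)$.
We distinguish three ranges.

First, let $\kappa\leq1$.
Take a minimizer $c$ in~\eqref{Theta}, and apply Lemma~\ref{Lem:scalar} with $G=\Gamma(\rho,c)$, $z=1$, and $d=\rho-c=\kappa G^{1/(p-1)}$.
Since $y(c)\geq1/p$ and $y(\rho)\leq\rho^py(c)$ by~\eqref{identity}, we get $\rho\geq1+\kappa/(p-1)$.
Hence
\[
\rho^p>1+\frac{p\kappa}{p-1}+\frac{p\kappa^2}{2(p-1)}\geq1+\gamma,\qquad\rho^{p-1}>1+\kappa\geq1+k^{p-1}.
\]

Second, let $k\geq p-1$, so that $\rho=1+k$.
Strict convexity of $t\log t$ at the points $1$ and $p-1$ gives $(p/2)^p<(p-1)^{p-1}$.
Thus $k^p>\kappa^p/(p-1)$, and hence also $k>\kappa/(p-1)$.
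It follows that $\rho^p\geq1+pk+k^p>1+\gamma$, and clearly $\rho^{p-1}>1+k^{p-1}$.

Third, let $\kappa\geq1$ and $k\leq p-1$.
The bounds $\Gamma(\rho,c)\geq2/(pc)$ and $c(\rho-c)^{p-1}\leq(p-1)^{p-1}\rho^p/p^p$ give
\[
\rho^p\geq M(\kappa):=2(p^*)^{p-1}\kappa^{p-1}.
\]
At $\kappa=1$, we have $M>4$, while both entries of the maximum in~\eqref{compare} are less than $4$.
At $k=p-1$, we have $M=p^p=\rho^p$, which exceeds both entries by the second case.
The logarithms of the two entries are convex in $\log\kappa$, and $\log M$ is affine in $\log\kappa$.
Therefore $M$ exceeds both entries on the whole range.
\end{proof}

We turn to the superlinear regime.
The next result also covers $r=p$, in which case its hypothesis is the threshold on $\epsilon$ in Theorem~\ref{Thm:linear} and $t_n=\rho^{-n}t_0$.

\begin{theorem}
\label{Thm:super}
Suppose that $F$ is $(p,\mu)$-uniformly convex at $u$ and that $r\geq p$.
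Let $t_0\geq\|u^{(0)}-u\|$ be a positive number with
\begin{equation}
\label{long}
(r-1)^{r-1}\epsilon\left(\frac{t_0}{r}\right)^{r-p}\leq\frac{2\mu}{p},
\end{equation}
and define $t_n>0$ by
\begin{equation}
\label{t_n}
t_n+\left(\frac{2\mu}{p\epsilon}\,t_n^{p-1}\right)^{\frac1{r-1}}=t_{n-1},\quad n\geq1.
\end{equation}
Then $t_n\leq t_{n-1}/r$, and
\begin{equation}
\label{super}
\|u^{(n)}-u\|\leq t_n,\qquad\zeta_n+\frac{\mu}{p}\|u^{(n)}-u\|^p\leq S_n\leq\frac{2\mu}{p}t_n^p,\quad n\geq1.
\end{equation}
\end{theorem}
\begin{proof}
Write~\eqref{t_n} as $t_n+\delta(t_n)=t_{n-1}$.
Condition~\eqref{long} says that $\delta(t_0/r)\geq(r-1)t_0/r$, so $t_1\leq t_0/r$.
Since $\delta(t)/t$ is nonincreasing, $\delta(t_n)\geq(r-1)t_n$ for all $n\geq1$.

Assume inductively that $e_{n-1}\leq t_{n-1}$.
Let $c$ be as in Lemma~\ref{Lem:step} and let $2\psi(\hat z)=S_n$, so that $c\leq e_n\leq\hat z$.
By~\eqref{step1}, it suffices to prove $\hat z\leq t_n$.
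Suppose that $\hat z>t_n$, and put $c'=\min\{c,t_n\}$.
Then $G_n=2\psi(\hat z)/c>2\psi(t_n)/c'$, where we use $c\leq\hat z$ if $c>t_n$.
By the convexity of $x\mapsto x^{-1/(r-1)}$,
\[
d_n>\delta(t_n)\left(\frac{t_n}{c'}\right)^{\frac1{r-1}}
\geq\delta(t_n)\left(1+\frac{t_n-c'}{(r-1)t_n}\right)\geq\delta(t_n)+t_n-c'.
\]
Hence $c+d_n>t_{n-1}\geq e_{n-1}$, which contradicts~\eqref{step1}.
\end{proof}

If $r>p$, condition~\eqref{long} is met after finitely many steps from any initial point, because $e_n\to0$.
The majorants $\bar\zeta_n=\mu\psi(t_n)$ satisfy $\zeta_n\leq2\bar\zeta_n$ for $n\geq1$, and
\begin{equation}
\label{K}
\bar\zeta_n\leq\left(\frac p2\right)^{p^*}K\,\bar\zeta_{n-1}^{\frac{r-1}{p-1}},\qquad K=\left(\frac{p^{r-p}\epsilon^p}{\mu^r}\right)^{\frac1{p-1}}.
\end{equation}
The constant in~\cite[Theorem~3.2]{LP} is $(p-1)K$, which is larger for $p>2$.
Omitting the first term of~\eqref{t_n} gives the distance estimate stated in~\cite[Theorem~7.1(b)]{LP}.
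With this term retained, the recursion is exact; see Theorem~\ref{Thm:1D}.

It remains to treat $r<p$.
As in~\cite{LP}, we put
\[
\beta=\frac{p(r-1)}{p-r},\qquad C_\epsilon=(p^*)^{1+\frac1\beta}\left(\frac{\mu^{r/p}}{\epsilon}\right)^{\frac1{r-1}},
\]
and we note that $1+1/\beta=r^*/p^*$.

\begin{theorem}
\label{Thm:sub}
Suppose that $F$ is $(p,\mu)$-uniformly convex at $u$ and that $r<p$.
Then
\begin{equation}
\label{sub}
\zeta_n^{-1/\beta}\geq\zeta_0^{-1/\beta}+\frac{C_\epsilon}{\beta}\left[n-(\beta+1)\log\Big(1+\frac{nC_\epsilon\zeta_0^{1/\beta}}{\beta}\Big)\right],\quad n\geq0.
\end{equation}
In particular, $\limsup_{n\to\infty}n^\beta\zeta_n\leq(\beta/C_\epsilon)^\beta$.
Moreover, $S_n=O(n^{-\beta})$.
\end{theorem}
\begin{proof}
By~\eqref{step3}, the recursion $\zeta_{n-1}\geq\zeta_n+C_\epsilon\zeta_n^{1+1/\beta}$ of~\cite{LP} remains valid under our hypothesis.
Put $\tau_n=\zeta_n^{-1/\beta}/C_\epsilon$, $\Delta_n=\tau_n-\tau_{n-1}$, and $\ell_n=\log(\tau_n/\tau_{n-1})$.
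The recursion gives $\beta\ell_n\geq\log(1+1/\tau_n)\geq1/(\tau_n+1)$.
Since $\tau_{n-1}\ell_n\leq\Delta_n$, we obtain $1/\beta\leq\Delta_n+(1+\Delta_n)\ell_n$.
Considering the cases $\Delta_n\leq1/\beta$ and $\Delta_n>1/\beta$, we conclude that $\Delta_n+(1+1/\beta)\ell_n\geq1/\beta$.
Summation yields
\[
\tau_n\geq\tau_0+\frac n\beta-\Big(1+\frac1\beta\Big)\log\frac{\tau_n}{\tau_0}.
\]
If $\tau_n\leq\tau_0+n/\beta$, inserting this bound into the logarithm gives~\eqref{sub}.
Otherwise~\eqref{sub} is immediate.

Monotonicity of $\partial F$ and~\eqref{optimality} give $G_{n+1}d_{n+1}\leq(\xi_n,u^{(n)}-u^{(n+1)})\leq G_nd_{n+1}$, so $G_n$ is nonincreasing.
Summing~\eqref{step3}, we get $\frac n2\epsilon^{-1/(r-1)}G_n^{r^*}\leq\zeta_{\lfloor n/2\rfloor}$, and thus $G_n=O(n^{-\beta/p^*})$.
Since $e_n=O(n^{-\beta/p})$ and $S_n\leq G_ne_n$, the last claim follows.
\end{proof}

The constant $(\beta/C_\epsilon)^\beta$ is proportional to $\epsilon^{p/(p-r)}$.
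The coefficient of $n^{-\beta}$ in~\cite[Theorem~3.3]{LP} decreases only like $|\log\epsilon|^{-\beta}$ as $\epsilon\to0$.

\section{Sharpness of the estimates}
\label{Sec:Sharp}
We give two constructions.
The first is one-dimensional and globally uniformly convex.
The second uses the maximum norm and covers the remaining parameters.

\subsection{A uniformly convex example on the line}

\begin{theorem}
\label{Thm:1D}
Let $r\geq p$, and let $\{t_n\}$ satisfy~\eqref{long} and~\eqref{t_n}.
There is a $(p,\mu)$-uniformly convex function $F$ on $\mathbb{R}$, continuous on its domain $[0,t_0]$ and minimized at $u=0$, such that~\eqref{PPM} with $u^{(0)}=t_0$ gives $u^{(n)}=t_n$ and $\zeta_n=\mu\psi(t_n)$ for all $n$.
For this function, all inequalities in~\eqref{super} are equalities, and so is~\eqref{linear} if $r=p$.
\end{theorem}
\begin{proof}
Let $\Phi(0)=0$.
On $[t_{n+1},t_n]$, let $\Phi$ be the quadratic polynomial with
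\[
\Phi(t_{n+1})=t_{n+1}^p,\qquad\Phi(t_n)=t_n^p,\qquad\Phi'(t_n-)=2t_n^{p-1},
\]
and put $F=\Phi/p$ on $[0,t_0]$.
By~\eqref{t_n}, $F'(t_n-)=\epsilon(t_{n-1}-t_n)^{r-1}$.
Once $F$ is known to be convex, this shows that $u^{(n)}=t_n$ and $S_n=2\psi(t_n)$.
It therefore suffices to prove convexity and, for $0\leq a<b\leq t_0$,
\begin{equation}
\label{two_sides}
D_\Phi(b,a)\geq(b-a)^p,\qquad D_\Phi(a,b)\geq(b-a)^p.
\end{equation}
We use only that $t_{n+1}\leq t_n/2$, together with the inequality
\begin{equation}
\label{elementary}
(1-a)^p-a^p\leq1-2a,\quad0\leq a\leq\tfrac12.
\end{equation}
The latter holds because its left side is convex on this interval and equality holds at both ends.

Fix $n$ and rescale so that $t_n=1$ and $y:=t_{n+1}\leq1/2$.
On $[y,1]$, the function $\Phi$ equals
\[
Q(t)=2t-1+A(1-t)^2,\qquad A=\frac{1-2y+y^p}{(1-y)^2}\in[(1-y)^{p-2},1],
\]
where the lower bound on $A$ is~\eqref{elementary}.
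Since $Q'(t)=2t+2(1-A)(1-t)$, the quotient $Q'(t)/t$ is nonincreasing, and
\[
2\leq\frac{Q'(t)}{t}\leq\frac{Q'(y)}{y}=2\,\frac{1-y^{p-1}}{1-y}\leq2(2-2^{2-p})\leq2^{p-1}.
\]
Applied to a piece $[t_{m+1},t_m]$ with $m>n$, the upper bound gives $\Phi'(a)\leq2^{p-1}t_m^{p-2}a\leq2a$.
Hence, with one-sided derivatives at the nodes,
\begin{equation}
\label{slopes}
\Phi'(a)\leq2a\ \text{ and }\ 0\leq\Phi(a)\leq a^2\quad(0<a<y),\qquad\Phi'(y-)\leq2y\leq Q'(y).
\end{equation}
In particular, $\Phi$ is continuous and convex, and $\Phi'(0+)=0$.

For $a>0$, we prove each inequality in~\eqref{two_sides} by induction on the number of nodes in $(a,b)$.
The case $a=0$ follows by taking a limit.
Rescale so that $b\in(y,1]$.
If $a\geq y$, both Bregman distances equal $A(b-a)^2\geq(b-a)^p$.
So let $a<y$, and assume the inequality for the pair $(a,y)$.

For the first inequality, let $E(b)=Q(b)-\Phi(a)-\Phi'(a+)(b-a)-(b-a)^p$ on $[y,1]$.
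The derivative $E'$ is concave.
By~\eqref{slopes} and $p\leq2^{p-1}$, we have $E'(y)\geq2(y-a)-p(y-a)^{p-1}\geq0$.
Thus $E'$ can change sign only from positive to negative, and $E$ takes its minimum at an endpoint.
Now $E(y)\geq0$ by induction, and~\eqref{slopes} gives
\[
E(1)\geq1-a^2-2a(1-a)-(1-a)^p=(1-a)^2-(1-a)^p\geq0.
\]
This proves the first inequality.
Its case $a=0$ shows that $\Phi(t)\geq t^p$ for all $t$.

For the second inequality, let $H(b)=\Phi(a)-Q(b)+Q'(b)(b-a)-(b-a)^p$.
Since $H'(b)=(b-a)(2A-p(b-a)^{p-2})$, the minimum of $H$ on $[y,1]$ is again at an endpoint.
We have $H(y)\geq0$ by induction and $Q'(y)\geq\Phi'(y-)$.
Finally, $H(1)\geq a^p+1-2a-(1-a)^p\geq0$ by~\eqref{elementary}.
\end{proof}

\begin{remark}
\label{Rem:smooth}
For each fixed $n$, the same values are approached by smooth $(p,\mu)$-uniformly convex functions on $\mathbb{R}$, which satisfy all hypotheses of~\cite{LP}.
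To see this, let $\Pi$ be the projection onto $[0,t_0]$, let $h(t)=|t-\Pi t|$, and extend $\Phi$ as $\Phi\circ\Pi+M(h+h^p)$ with $M$ large.
If $b\leq0$ or $a\geq t_0$, then~\eqref{two_sides} holds because it holds for $t^p$ on $[0,\infty)$.
Otherwise, with $\ell=\Pi b-\Pi a\leq t_0$, integration of $\Phi'(t)-\Phi'(a+)$ gives
\[
D_\Phi(b,a)\geq\ell^p+(M-2t_0^{p-1})\big(h(b)+\ell\,\mathbf{1}_{\{a<0\}}\big)+M\big(h(a)^p+h(b)^p\big).
\]
Since $h(a)\ell^{p-1}\leq h(a)^p+t_0^{p-1}\ell\,\mathbf{1}_{\{a<0\}}$, this is at least $(\ell+h(a)+h(b))^p$ for a suitable $M=M(p,t_0)$.
The estimate for $D_\Phi(a,b)$ is symmetric.
Mollification averages Bregman distances and thus preserves~\eqref{two_sides}.
As the mollification radius tends to zero, the minimizer and the first $n$ iterates converge to those of $F$.
\end{remark}

\subsection{Examples in the maximum norm}
Let $c_0$ be the space of null sequences $v=(v_n)_{n\geq1}$ with the maximum norm.
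The next lemma turns scalar sequences into proximal point sequences.

\begin{lemma}
\label{Lem:realize}
Let $a\geq1$, let $\{e_n\}_{n\geq0}$ decrease strictly to $0$, and let $0<c_n\leq e_n$ for $n\geq1$.
Put $f_n=a\psi(e_n)$, $d_n=e_{n-1}-c_n$, and $G_n=\epsilon d_n^{r-1}$.
Suppose that, for all $n\geq1$,
\[
\text{\rm(i) }G_nc_n=f_n+\psi(e_n),\qquad
\text{\rm(ii) }G_ne_{n-1}+w_{e_n}(e_{n-1})\leq f_{n-1},\qquad
\text{\rm(iii) }f_n-f_{n+1}\leq G_nd_{n+1}.
\]
Then there are a continuous convex $F\colon c_0\to\mathbb{R}$, $(p,1)$-uniformly convex at $u=0$, and a sequence satisfying~\eqref{PPM} with $\zeta_n=f_n$ for all $n\geq1$.
Condition~{\rm(iii)} is automatic if~{\rm(ii)} is an equality for all $n$.
\end{lemma}
\begin{proof}
The convex function $y(t)=G_{n+1}t+w_{e_{n+1}}(t)$ satisfies $y(c_{n+1})=f_{n+1}$ by~(i) and $y(e_n)\leq f_n$ by~(ii).
Hence
\begin{equation}
\label{decrease}
f_n-f_{n+1}\geq G_{n+1}d_{n+1}.
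\end{equation}
If $y(e_n)=f_n$, then~\eqref{w_prime} and~(i) give $e_ny'(e_n)=f_n+\psi(e_n)\leq G_ne_n$, and~(iii) follows by convexity.
In all cases,~(iii) and~\eqref{decrease} show that $G_n$ is nonincreasing.

Define $u^{(m)}\in c_0$, $m\geq0$, by
\[
u^{(m)}_n=\begin{cases}e_{n-1},&n>m,\\(c_n-d_{n+1}-\dots-d_m)_+,&n\leq m.\end{cases}
\]
Since $c_n-d_{n+1}\leq c_{n+1}$, the coordinates with $n\leq m$ are at most $c_m$, so $\|u^{(m)}\|=e_m$.
All coordinates of $u^{(m-1)}-u^{(m)}$ lie in $[0,d_m]$, and the $m$th equals $d_m$.
Thus $\|u^{(m-1)}-u^{(m)}\|=d_m$.

Let $F=\sup_{n\geq0}\varphi_n$, where
\[
\varphi_0(v)=\psi(\|v\|),\qquad\varphi_n(v)=G_nv_n+w_{e_n}(\|v\|),\quad n\geq1.
\]
This functional is convex and bounded on bounded sets, hence continuous.
It satisfies $F(0)=0$ and $F\geq\varphi_0$.
Integrating the inequalities $tw_z'-w_z\geq\psi$ and $t\psi'-\psi\geq\psi$ as in Proposition~\ref{Prop:ray}, we find
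\[
\varphi_n(v)\geq\frac{\varphi_n(\theta v)}{\theta}+\frac{1-\theta^{p-1}}{p-1}\psi(\|v\|),\quad n\geq0,\ 0<\theta\leq1.
\]
Taking the supremum gives~\eqref{ray}, so $F$ is $(p,1)$-uniformly convex at $0$.

We claim that $F(u^{(m)})=f_m$ for $m\geq1$.
Indeed, $\varphi_m(u^{(m)})=f_m$ by~(i), and $\varphi_0(u^{(m)})\leq f_m$.
For $n>m$, condition~(ii) and $w_z'\leq\psi'$ give
\[
\varphi_n(u^{(m)})=G_ne_{n-1}+w_{e_n}(e_m)\leq f_{n-1}+\psi(e_m)-\psi(e_{n-1})\leq f_m.
\]
For $1\leq n<m$, either $u_n^{(m)}=0$ and $\varphi_n(u^{(m)})<0$, or
\[
\varphi_n(u^{(m)})=f_n-G_n\sum_{j=n}^{m-1}d_{j+1}\leq f_n-\sum_{j=n}^{m-1}G_jd_{j+1}\leq f_m
\]
by~(iii).
This proves the claim.

Finally, let $v\in c_0$ and $t=\|v-u^{(n-1)}\|$.
Then $v_n\geq e_{n-1}-t$, so
\[
F(v)+\frac\epsilon rt^r\geq G_nv_n-\psi(e_n)+\frac\epsilon rt^r\geq f_n+G_n(d_n-t)+\frac\epsilon rt^r\geq f_n+\frac\epsilon rd_n^r.
\]
Equality holds at $v=u^{(n)}$, which proves~\eqref{PPM}.
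\end{proof}

\begin{theorem}
\label{Thm:sharp}
Let $1<r\leq p$ and $\epsilon>0$.
There are a continuous convex functional on $c_0$, $(p,\mu)$-uniformly convex at its minimizer, and a sequence satisfying~\eqref{PPM} with the following property.
\begin{enumerate}[(a)]
\item If $r=p$, then $\zeta_n=\rho^{-pn}\zeta_0>0$ for all $n$, where $\Theta(\rho)=\epsilon/\mu$.
\item If $r<p$, then $n^\beta\zeta_n\to(\beta/C_\epsilon)^\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $c$ be a minimizer in~\eqref{Theta}, and let $G=\Gamma(\rho,c)=\epsilon(\rho-c)^{p-1}$.
In Lemma~\ref{Lem:realize}, take $e_n=\rho^{-n}$, $c_n=ce_n$, and $a=pGc-1\geq1$.
Then $G_n=Ge_n^{p-1}$ and~(i) holds.
By~\eqref{identity}, condition~(ii) holds, with equality if $G$ equals the second entry of $\Gamma(\rho,c)$.

Otherwise, $G=2/(pc)$, $a=1$, and $c$ is a local maximizer of $c(\rho-c)^{p-1}$ on $(\rho^{1-p},1]$.
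This forces $c\leq\rho/p\leq\rho/2$.
Hence $\rho^{p-1}G(\rho-c)\geq\rho^p/p>(\rho^p-1)/p$, which is~(iii).
The lemma applies in both cases, and we discard the initial point of the resulting sequence.

(b) Take $a=p-1$ and $e_0>0$ with $e_0^{p-r}<\epsilon$.
Given $R=e_{n-1}\leq e_0$, define for $e\in(0,R]$
\[
G(e)=\frac{e^{p-1}+(p-2)R^{p-1}}{p-1}\in[e^{p-1},R^{p-1}],\qquad c(e)=\frac{e^p}{G(e)}\leq e.
\]
The continuous function $\epsilon(R-c(e))^{r-1}-G(e)$ is positive for small $e$ and negative at $e=R$.
Let $e_n\in(0,R)$ be a zero of it, and put $c_n=c(e_n)$, so that $G_n=G(e_n)$.
Then~(i) holds, and~(ii) is an equality because
\[
G(e)R+w_e(R)=\frac{(p-2)R^p+\psi(R)}{p-1}=(p-1)\psi(R).
\]
Inequality~\eqref{decrease}, which uses only~(i) and~(ii), and the bound $G_n\geq e_n^{p-1}$ show that $e_n\to0$.
Thus the lemma applies.

Since $d_n\leq(e_{n-1}^{p-1}/\epsilon)^{1/(r-1)}=o(e_{n-1})$ and $e_n\geq e_{n-1}-d_n$, we have $e_n\sim e_{n-1}$.
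Therefore $G_{n-1}\sim G_n\sim e_n^{p-1}=(p^*f_n)^{1/p^*}$.
By~\eqref{decrease} and~(iii), it follows that $f_{n-1}-f_n\sim G_nd_n\sim C_\epsilon f_n^{1+1/\beta}$.
Hence $f_n^{-1/\beta}-f_{n-1}^{-1/\beta}\to C_\epsilon/\beta$, which proves~(b).
\end{proof}

Keeping only $N+1$ coordinates and $\varphi_0,\dots,\varphi_N$ reproduces the first $N$ steps in $\mathbb{R}^{N+1}$.
Thus the rates are also optimal among dimension-independent bounds for finite-dimensional normed spaces.
The minimizer in~\eqref{PPM} need not be unique in the maximum norm, and Theorem~\ref{Thm:sharp} concerns one particular choice.

\section{High-order augmented Lagrangian method}
\label{Sec:ALM}
We return to~\eqref{model}, in the setting of~\cite[Section~4]{LP}.
The spaces $V$ and $W$ are finite-dimensional, $F\colon V\to\mathbb{R}$ is convex and differentiable, and both the norm on $W^*$ and its dual norm are differentiable away from the origin.
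Let $J_r$ be the derivative of $\frac1r\|\cdot\|^r$.
Given $\lambda^{(0)}\in W^*$, the method computes $u^{(n)}$ and $\lambda^{(n)}$ from
\begin{equation}
\label{ALM}
\begin{gathered}
u^{(n)}\in\argmin_{v\in V}\left\{F(v)+(\lambda^{(n-1)},Bv-g)+\frac{\|Bv-g\|_*^{r^*}}{r^*\epsilon^{r^*-1}}\right\},\\
\epsilon J_r(\lambda^{(n)}-\lambda^{(n-1)})=Bu^{(n)}-g.
\end{gathered}
\end{equation}
We assume that these minima are attained, that~\eqref{model} has a solution $u$, and that the dual energy $E_{\mathrm d}(\sigma)=F^*(-B^t\sigma)+(g,\sigma)$ has a minimizer $\lambda$ and is finite at $\lambda^{(0)}$.
Here $F^*$ is the convex conjugate of $F$.

By~\cite[Theorem~4.1 and its proof]{LP}, $\{\lambda^{(n)}\}$ is the sequence~\eqref{PPM} for $E_{\mathrm d}$, and $F'(u^{(n)})=-B^t\lambda^{(n)}$.
The subgradient in~\eqref{optimality} is $\xi_n=g-Bu^{(n)}$.
Since $F'(u)=-B^t\lambda$ and $Bu=g$, the symmetrized Bregman distance of the primal iterate is
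\begin{equation}
\label{primal}
D_F^{\mathrm{sym}}(u^{(n)},u):=(F'(u^{(n)})-F'(u),u^{(n)}-u)=(\xi_n,\lambda^{(n)}-\lambda)=S_n.
\end{equation}

\begin{corollary}
\label{Cor:ALM}
Suppose that $E_{\mathrm d}$ is $(p,\mu)$-uniformly convex at $\lambda$.
Then Theorems~\ref{Thm:linear}, \ref{Thm:super}, and~\ref{Thm:sub} hold for the multipliers in~\eqref{ALM}, with $\zeta_n=E_{\mathrm d}(\lambda^{(n)})-E_{\mathrm d}(\lambda)$.
The primal iterates satisfy the following for $n\geq1$.
\begin{enumerate}[(a)]
\item If $r=p$, then $D_F^{\mathrm{sym}}(u^{(n)},u)\leq\frac{\epsilon}{\mu}\rho^{-p(n-1)}\zeta_0$.
\item If $r\geq p$ and $t_0\geq\|\lambda^{(0)}-\lambda\|$ satisfies~\eqref{long}, then $D_F^{\mathrm{sym}}(u^{(n)},u)\leq\frac{2\mu}{p}t_n^p$.
\item If $r<p$, then $D_F^{\mathrm{sym}}(u^{(n)},u)=O(n^{-p(r-1)/(p-r)})$.
\end{enumerate}
The bound in~(b) and the exponent in~(c) are optimal.
\end{corollary}
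\begin{proof}
By~\eqref{step1} and Young's inequality, $S_n\leq\epsilon d_n^{p-1}(e_{n-1}-d_n)\leq\epsilon\psi(e_{n-1})$ when $r=p$.
Moreover, $\mu\psi(e_{n-1})\leq\rho^{-p(n-1)}\zeta_0$ by~\eqref{linear} and~\eqref{pointed}.
With~\eqref{primal}, this gives~(a).
Parts~(b) and~(c) are the bounds on $S_n$ in Theorems~\ref{Thm:super} and~\ref{Thm:sub}.

For optimality, let $V=W=\mathbb{R}$, $B=-1$, and $g=0$, so that $E_{\mathrm d}=F^*$.
For~(b), take $F$ to be the conjugate of the function in Theorem~\ref{Thm:1D}.
It is finite and differentiable, since that function is strictly convex with compact domain.
For~(c), take $F(v)=|v|^{p^*}/p^*$ and $\lambda^{(0)}>0$.
Then $\lambda^{(n-1)}-\lambda^{(n)}=((\lambda^{(n)})^{p-1}/\epsilon)^{1/(r-1)}$, so $S_n=(\lambda^{(n)})^p$ has exact order $n^{-\beta}$.
\end{proof}

The corresponding bounds in~\cite[Corollary~4.6]{LP} are $(p-1+\epsilon/\mu)(1+\gamma)^{-(n-1)}\zeta_0$, $O(\zeta_{n-1})$, and $O(n^{-r(r-1)/(p-r)})$.

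\section{Applications}
\label{Sec:App}
The exponent of uniform convexity at the solution can be smaller than the global one, and then the convergence regime changes.
We illustrate this with discrete $s$-Laplacian energies.
Let $1<s<2$ and $q=s^*>2$.
On $V=\mathbb{R}^N$ with the pairing $(\xi,v)=\frac1N\sum_i\xi_iv_i$, let $B$ be surjective and
\[
F(v)=\frac1N\sum_{i=1}^N\left(\frac{|v_i|^s}{s}-b_iv_i\right),\qquad
E_{\mathrm d}(\sigma)=\frac1{qN}\sum_{i=1}^N|b_i-(B^t\sigma)_i|^q+(g,\sigma).
\]
As the case $b=0$ shows, the global exponent of $E_{\mathrm d}$ is in general no smaller than $q$.
For $r=2$, it yields only a sublinear bound.

\begin{proposition}
\label{Prop:sLap}
Suppose that
\[
\omega:=\min_{\|\sigma\|=1}\frac1N\sum_{i=1}^N|u_i|^{2-s}(B^t\sigma)_i^2>0,
\]
that is, $B$ maps the vectors supported in $\{i:u_i\neq0\}$ onto $W$.
Then $E_{\mathrm d}$ is $(2,\frac{\omega}{2q})$-uniformly convex at $\lambda$.
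In particular,~\eqref{ALM} satisfies $\zeta_n\leq(1+\frac{\omega}{2q\epsilon})^{-2n}\zeta_0$ if $r=2$, and converges superlinearly if $r>2$.
\end{proposition}
\begin{proof}
Let $\phi(t)=|t|^q/q$.
We claim that $D_\phi(x,y)$ and $D_\phi(y,x)$ are both at least $\frac1{4q}|y|^{q-2}(x-y)^2$.
By homogeneity and evenness, we may take $y=1$.
The inequality $|x|^q\geq1+\frac q2(x^2-1)$ gives $D_\phi(x,1)\geq\frac12(x-1)^2$.
With the roles exchanged, it gives $D_\phi(1,x)\geq\frac12(x-1)^2$ for $|x|\geq1$.
For $|x|<1$, we write $D_\phi(1,x)=(q-1)\int_x^1(1-t)|t|^{q-2}\,dt$.
If $x\geq0$, the substitution $t=x+(1-x)\tau\geq\tau$ bounds this below by $(1-x)^2/q$.
If $x<0$, it is at least $1/q\geq(1-x)^2/(4q)$.

We apply the claim with $x=b_i-(B^t\sigma)_i$ and $y=b_i-(B^t\lambda)_i$, for which $|y|^{q-2}=|u_i|^{2-s}$.
Summing over $i$ gives~\eqref{pointed}, and the rates follow from Corollary~\ref{Cor:ALM}.
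\end{proof}

In~\cite[Section~8]{LP}, the authors report linear convergence for the finite neuron discretization with $s=3/2$ and $r=2$, and leave its explanation open.
That problem has the above form.
Here $v_i$ is the slope on the $i$th cell of a uniform mesh of $(0,1)$, $b_i$ is the mean of $x\mapsto\int_x^1(1+t)\,dt$ over this cell, $Bv=\frac1N\sum_iv_i$, $g=0$, and $N$ is even.
Since $b_i-b_{i+N/2}\geq1/2$, we have
\[
E_{\mathrm d}''(\sigma)=\frac2N\sum_{i=1}^N|b_i-\sigma|\geq\frac12,\quad\sigma\in\mathbb{R}.
\]
Thus $\omega\geq1/4$ on every such mesh.
In this scalar case, the display even gives $\mu=1/2$ directly, so $\zeta_n\leq(1+\frac1{2\epsilon})^{-2n}\zeta_0$ independently of $N$.
The slopes $u_i^{(n)}=|b_i-\lambda^{(n)}|(b_i-\lambda^{(n)})$ inherit the linear convergence of $\lambda^{(n)}$.

\section{Extension to definable functionals}
\label{Sec:Def}
The examples in section~\ref{Sec:Sharp} consist of infinitely many pieces.
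We now show that better asymptotic constants hold when $V$ is finite-dimensional and $F$ is definable in an o-minimal structure on the real field~\cite{vdD}.
This class contains the semialgebraic functionals and the energies of section~\ref{Sec:App}.
It is closed under conjugation, so the result also applies to $E_{\mathrm d}$.
The key point is that growth implies a \L ojasiewicz inequality with no asymptotic loss in the constant.
For $p=2$ and $C^2$ functions, this fact is proved in~\cite{RB}; see also~\cite{LMY}.

\begin{theorem}
\label{Thm:def}
Let $V$ be finite-dimensional, with any norm.
Let $F$ be convex, lower semicontinuous, and definable, with $F(v)-F(u)\geq\frac\mu p\|v-u\|^p$ for all $v$.
Then every sequence satisfying~\eqref{PPM} that does not reach $u$ has the following properties, with $K$ as in~\eqref{K}.
\begin{enumerate}[(a)]
\item If $r=p$, then $\limsup_{n\to\infty}\zeta_n/\zeta_{n-1}\leq(1+\kappa)^{-p}$.
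\item If $r>p$, then $\limsup_{n\to\infty}\zeta_n/\zeta_{n-1}^{(r-1)/(p-1)}\leq K$.
\item If $r<p$, then $\limsup_{n\to\infty}n^\beta\zeta_n\leq(p-1)^{-(\beta+1)}(\beta/C_\epsilon)^\beta$.
\end{enumerate}
Equality holds in all three cases for $F(t)=\frac\mu p|t|^p$ on $\mathbb{R}$.
\end{theorem}
\begin{proof}
Let $u=0$ and $F(0)=0$, and write $\zeta_n=\psi(a_n)$.
Since $\zeta_n\leq G_ne_n\leq G_na_n$ and $\zeta_{n-1}-\zeta_n\geq G_nd_n$, we have $a_n\to0$.

The sets $Z_t=\{x:F(tx)\leq\psi(t)\}$, $t>0$, are nonempty compact subsets of the unit ball.
For fixed $x$, the Euclidean distance from $x$ to $Z_t$ is a bounded definable function of $t$.
By the monotonicity theorem~\cite[Chapter~3]{vdD}, it is monotone for small $t$ and hence converges as $t\downarrow0$.
These distance functions are $1$-Lipschitz in $x$, so the convergence is uniform on the unit ball.
By the equivalence of norms, the supremum $\eta(t)$ of the Hausdorff distances in $\|\cdot\|$ between $Z_t$ and $Z_{t'}$, $0<t'\leq t$, therefore tends to $0$ as $t\downarrow0$.

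Let $0<t'\leq t$ and $F(v)\leq\psi(t)$.
Choose $x'\in Z_{t'}$ within distance $\eta(t)$ of $v/t$.
Then $v'=t'x'$ satisfies
\begin{equation}
\label{levels}
F(v')\leq\psi(t'),\qquad\|v-v'\|\leq t-t'+t'\eta(t).
\end{equation}
We use~\eqref{levels} twice.
With $v=u^{(n)}$, $t=a_n$, and $t'=\theta a_n$, the subgradient inequality gives $(1-\theta^p)\psi(a_n)\leq G_n(1-\theta+\eta(a_n))a_n$.
Letting $n\to\infty$ and then $\theta\to1$, we obtain
\begin{equation}
\label{lossless}
G_n\geq(1-o(1))a_n^{p-1}.
\end{equation}
With $v=u^{(n-1)}$, $t=a_{n-1}$, and $t'=a_n$, the minimality in~\eqref{PPM} gives $d_n\leq a_{n-1}-a_n+o(a_n)$.
Combining this with~\eqref{lossless} yields
\[
a_{n-1}\geq(1-o(1))\left[a_n+(a_n^{p-1}/\epsilon)^{\frac1{r-1}}\right],
\]
which implies~(a) and~(b).
For~(c), estimate~\eqref{lossless} gives
\[
\zeta_{n-1}-\zeta_n\geq(1-o(1))(p-1)^{1+1/\beta}C_\epsilon\zeta_n^{1+1/\beta},
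\]
and we sum this recursion as in Theorem~\ref{Thm:sub}.
For $F(t)=|t|^p/p$, we have $a_{n-1}=a_n+(a_n^{p-1}/\epsilon)^{1/(r-1)}$ exactly, which gives equality in~(a)--(c).
\end{proof}

\section{Conclusion}
\label{Sec:Con}
Under uniform convexity at the solution, we determined the worst-case behavior of the high-order proximal point method over all norms, in each of the three regimes.
For $p>2$, the linear factor strictly improves that of~\cite{LP} for every penalty parameter.
For the augmented Lagrangian method, the analysis also gives the optimal sublinear order of the primal error.

Two questions remain open.
First, for globally uniformly convex functionals with $p>2$, we proved optimality of the constants only under~\eqref{long}.
If $r<p$, or if $r=p$ and $\epsilon$ is above the threshold, our extremal examples are uniformly convex only at the minimizer, and the global hypothesis may permit smaller constants.
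Second, those examples rely on the maximum norm, and we have not determined the exact rates for inner-product norms in the same range of parameters.

\begin{thebibliography}{99}
\bibitem{ABKLY} M.~Ahookhosh, J.~M.~M. de~Brito, A.~Kabgani, F.~Lara, and J.~Yuan, \emph{Quasar-convex optimization: Fundamental properties and high-order proximal-point methods}, arXiv:2604.26735, 2026.
\bibitem{AIKL} M.~Ahookhosh, A.~Iusem, A.~Kabgani, and F.~Lara, \emph{Asymptotic convergence analysis of high-order proximal-point methods beyond sublinear rates}, arXiv:2505.20484, 2025.
\bibitem{BNPS} J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter, \emph{From error bounds to the complexity of first-order descent methods for convex functions}, Math. Program., 165 (2017), pp.~471--507.
\bibitem{Gale} D.~Gale, \emph{The closed linear model of production}, in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp.~285--303.
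\bibitem{LP} Y.-J. Lee and J.~Park, \emph{High-order augmented Lagrangian methods and robust multilevel inner solvers}, arXiv:2601.11826, 2026.
\bibitem{LMY} M.~Li, K.~Meng, and X.~Yang, \emph{Variational analysis of Kurdyka--{\L}ojasiewicz property, exponent and modulus}, arXiv:2308.15760, 2023.
\bibitem{Luque} J.~Luque, \emph{A nonlinear proximal point algorithm}, in Proceedings of the 26th IEEE Conference on Decision and Control, 1987.
\bibitem{NNG} I.~Necoara, Y.~Nesterov, and F.~Glineur, \emph{Linear convergence of first order methods for non-strongly convex optimization}, Math. Program., 175 (2019), pp.~69--107.
\bibitem{Nesterov} Y.~Nesterov, \emph{Inexact accelerated high-order proximal-point methods}, Math. Program., 197 (2023), pp.~1--26.
\bibitem{OBLP} K.~A. Oikonomidis, A.~Bodard, E.~Laude, and P.~Patrinos, \emph{Global convergence analysis of the power proximal point and augmented Lagrangian method}, arXiv:2312.12205.
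\bibitem{RB} Q.~Rebjock and N.~Boumal, \emph{Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions}, arXiv:2303.00096, 2023.
\bibitem{Rockafellar} R.~T. Rockafellar, \emph{Augmented Lagrangians and applications of the proximal point algorithm in convex programming}, Math. Oper. Res., 1 (1976), pp.~97--116.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, \emph{Exact worst-case performance of first-order methods for composite convex optimization}, SIAM J. Optim., 27 (2017), pp.~1283--1313.
\bibitem{vdD} L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
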